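# ALL OR NOTHING: THE COMPUTATIONAL LIMIT OF REMOVING EXECUTION-ORDER NOISE FROM POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reordering independent tool calls changes a sampled policy gradient without changing the reward. Averaging over one certified swap removes part of this order noise, while averaging over every equivalent order removes all of it and can take exponential time. We ask how much a polynomial-size estimator can remove when it knows the policy and sees the sampled order. The answer is a dichotomy. If one-way functions do not exist, exactly unbiased estimators remove almost all order noise from every efficient workflow, at infinitely many problem sizes. If they exist, then for every inverse-polynomial $\varepsilon$ there is a workflow on which full averaging has mean squared error at most $\varepsilon/N$ from $N$ rollouts, yet every efficient estimator has worst-case error at least $(1-\varepsilon)/N$ for all sufficiently large polynomial $N$. Plain REINFORCE attains $1/N$. Every adjacent swap in this workflow is certified and leaves the likelihood nearly unchanged. The proof amplifies a slight unpredictability of posterior means, for an observer who already holds a posterior sample, into nearly complete unpredictability.

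## 1 INTRODUCTION

A tool-using agent can often issue the same calls in many orders and reach the same result. The likelihood-ratio gradient (Williams, 1992) depends on which order was sampled. Pairwise Workflow Policy Optimization (PWPO; Anonymous, 2027) reduces the resulting variance by averaging over a rollout and one certified adjacent swap. That paper leaves open whether larger sets of alternatives can be aggregated tractably with the same guarantees.

The difficulty of summing over all orders does not settle this question. An estimator need not compute the sum. It could search for good alternatives, run a Markov chain, fit a control variate, or accept some bias. It also starts with an advantage: the rollout is an exact sample from the conditional distribution it wants to average over. We therefore ask what fraction of order noise *any* efficient method can remove.

We prove three things:

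- **Without one-way functions, order noise is removable.** A cell of $K$ transcripts leaves essentially a $1/K$ fraction of the noise and is exactly unbiased. One well-chosen alternative already removes half (Theorem 1).
- **With any one-way function, almost none of it need be removable.** There is a workflow in which a $1-\varepsilon$ fraction of the score variance is order noise, and REINFORCE is minimax optimal among efficient estimators up to a factor $1-\varepsilon$ (Theorem 2). Hence a slight computational gap on one workflow implies a nearly total gap on another (Corollary 1).
- **The obstruction survives favorable conditions.** The hard workflow has full certification coverage and almost perfectly balanced pairs. Assuming trapdoor permutations, its rewards can also be efficiently computable (Theorem 3).

## 2 RELATED WORK

**Marginalized policy gradients.** Fujita & Maeda (2018) and Eisenach et al. (2019) integrate over equivalent actions, and PWPO integrates over pairs of equivalent orders. These works analyze particular estimators. Paczolay et al. (2026) prove oracle lower bounds for black-box policy optimization. Our lower bound concerns an estimator that holds the entire policy. Our upper bound combines PWPO's labelled cells with conditional importance weights (Andrieu et al., 2010) and with extrapolation from inversion (Impagliazzo & Luby, 1989; Impagliazzo & Levin, 1990).

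**Hardness of conditioning.** Montanari (2015) shows that estimation can become intractable after data are reduced to a sufficient statistic. Gupta et al. (2024) derive hardness of posterior sampling from one-way functions. Both withhold the original sample from the algorithm. Our estimator keeps it, so hardness of inversion does not directly apply.

One-way functions also make it hard to find a second preimage (Haitner et al., 2010). This obstructs methods that must exhibit another transcript, but leaves numerical corrections to the score unconstrained. The closest cryptographic notion is decisional second-preimage resistance, which Bernstein & Hülsing (2019) introduce as a separate security property. Cryptographic gaps in sample complexity go back to Decatur et al. (1999). To our knowledge, no earlier work characterizes when the Rao–Blackwell improvement can be obtained efficiently from the full sample.

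**Amplification.** Combining channels by parity and repetition is classical (Damgård et al., 1999; Sahai & Vadhan, 2003; Holenstein & Renner, 2005; Arıkan, 2009). Our logarithmic-depth recursion follows the idea of Valiant (1984). As in O'Donnell (2004), we replace computational hardness by true randomness before analyzing the recursion. The replacement is a squared-loss version of the pseudoentropy characterization of Vadhan & Zheng (2012), generalized by Hu & Vadhan (2025). The new step increases the share of a posterior mean hidden from the *sender* while keeping the receiver's information inverse-polynomial. Our random-reward prior resembles the construction of Robins & Ritov (1997).

## 3 PRELIMINARY STUDY

**Does holding a sample help to average it away?** Suppose the order of calls encodes coins $X$, the score is one coin $b\in\{\pm1\}$, and the agent submits a string $Y(X)$. Full averaging replaces $b$ by $\mathbb E[b\mid Y]$.

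Let $f$ be a one-way permutation of $\{0,1\}^n$ with hard-core predicate $\mathrm{hc}\in\{\pm1\}$, and let $S$ be a power of two. The coins consist of $b$, an index $I\in[S]$, strings $x_1,\dots,x_S$, and signs $s_1,\dots,s_S$. The submission has $S$ slots:
$$
Y_I=(f(x_I),\,b\,\mathrm{hc}(x_I)),\qquad Y_i=(x_i,s_i)\quad(i\ne I).
$$
Put $\chi(y,s)=s\,\mathrm{hc}(f^{-1}(y))$ and $\varphi(Y)=\sum_i\chi(Y_i)$. Given $b$ and $I$, the density of $Y$ relative to the uniform law is $1+b\chi(Y_I)$. Hence $Y$ is uniform and
$$
\mathbb E[b\mid Y]=\varphi(Y)/S,\qquad \mathbb E\big[\mathbb E[b\mid Y]^2\big]=1/S,\qquad \mathbb E[b\varphi(Y)]=1. \tag{1}
$$

**The useful information is hidden from the sampler.** Averaging reduces the variance from $1$ to $1/S$. However, $\varphi(Y)$ equals $b$ plus $S-1$ signs that look random even given $X$. A reward with mean $a\varphi(Y)$ therefore looks like a reward with mean $ab$, for which averaging offers no help.

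This example relies on every string having exactly one preimage. Section 4.3 obtains the same effect from an arbitrary one-way function.

## 4 METHOD

**Overview.** We measure an estimator by its worst-case error over rewards that ignore execution order. The upper bound builds cells from a proposal distribution. The lower bound constructs a source resembling Section 3 and encodes its coins in the order of commuting calls.

### 4.1 WORKFLOWS, ORDER NOISE, AND RISK

**Interaction and outcome.** A *workflow* consists of a task, a deterministic tool environment, and an autoregressive policy at a fixed checkpoint. A transcript $\tau$ has probability $p(\tau)$ and score $\psi(\tau)=\nabla_\theta\log p_\theta(\tau)$.

Its *outcome* $o(\tau)$ records the multiset of call–output blocks, the final state, the final response, and the termination status. Transcripts with equal outcomes differ only in order. PWPO *certifies* an adjacent swap when both orders are valid and give the same outputs and end state, so certified swaps preserve the outcome. Define
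$$
\bar\psi=\mathbb E[\psi\mid o],\qquad V=\mathbb E\|\psi\|^2,\qquad \bar V=\mathbb E\|\bar\psi\|^2,\qquad \Omega=V-\bar V.
$$
We call $\Omega=\mathbb E\|\psi-\bar\psi\|^2$ the *order noise*.

**Risk.** A reward is a function $R$ from outcomes to $\{\pm1\}$, with gradient $g_R=\mathbb E[R\psi]$. An estimator $A$ knows the workflow and receives $N$ independent on-policy transcripts with their rewards. Its risk is
$$
\mathrm{Risk}_N(A)=\max_R\ \mathbb E\|A(\tau_1,R_1,\dots,\tau_N,R_N)-g_R\|^2.
$$
The plain estimator $N^{-1}\sum_iR_i\psi(\tau_i)$ has risk at most $V/N$. Replacing $\psi$ by $\bar\psi$ gives risk at most $\bar V/N$.

**Efficiency.** All objects are indexed by a size parameter $n$, and *efficient* means computable by circuits of size polynomial in $n$. A workflow is efficient if its transcripts have polynomial length, its scores satisfy $\|\psi\|\le\Gamma$ for a polynomial $\Gamma$, and its token probabilities, tool outputs, outcomes, and scores are efficient. Appendix A gives the remaining conventions.

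### 4.2 CELLS FROM A PROPOSAL

Let $q(\cdot\mid o)$ be a positive distribution on all strings of transcript length. Given a rollout $\tau$ with outcome $o$, place $\tau$ at a uniform position in a list $u_1,\dots,u_K$. Fill the other positions independently from $q(\cdot\mid o)$. For the labelled cell $c=(o,u_1,\dots,u_K)$, set
$$
\psi_c=\sum_{j=1}^Kw_j\psi(u_j),\qquad w_j\propto\frac{p(u_j)\mathbf 1\{o(u_j)=o\}}{q(u_j\mid o)},\qquad \sum_jw_j=1. \tag{2}
$$
Invalid strings have $p=0$ and $\psi=0$. Replay checks the indicator, and no further reward is queried.

**Proposition 1 (Exact mean and residual noise).** *For every such proposal and every reward, $\mathbb E[R\psi_c]=g_R$ and $\mathrm{Cov}(R\psi_c)\preceq\mathrm{Cov}(R\psi)$. If $\gamma=\mathbb E_o\,\mathrm{TV}(q(\cdot\mid o),p(\cdot\mid o))$, then*
$$
\mathbb E\|\psi_c-\bar\psi\|^2\le\Omega/K+9\Gamma^2K\gamma.
$$

**Theorem 1 (Removal without one-way functions).** *Suppose one-way functions do not exist. For every efficient workflow, polynomial $K$, and inverse polynomial $\varepsilon$, there is an efficient proposal such that, for infinitely many $n$ and all $N$,*
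$$
\mathbb E\|\psi_c-\bar\psi\|^2\le\frac\Omega K+\varepsilon,\qquad
\mathrm{Risk}_N\Big(\frac1N\sum_iR_i\psi_{c_i}\Big)\le\frac{\bar V+\Omega/K+\varepsilon}{N}.
$$
*The estimator is exactly unbiased for every $n$.*

*Proof sketch.* An inverter estimates each next-bit probability given the outcome. Fixing its coins yields a proposal whose probabilities are known exactly. Its errors therefore affect only the variance. Appendix B.1 proves both results. □

### 4.3 OPAQUE SOURCES

**Definition 1.** An *$\varepsilon$-opaque source* consists of an efficient map $X\mapsto Y\in\{0,1\}^k$ and a function $\varphi:\{0,1\}^k\to[-\Lambda,\Lambda]$. Here $X$ is uniform on $\{\pm1\}^L$, $b=X_1$, and $\Lambda\ge1$ is polynomially bounded. The function $\varphi$ need not be efficient. We require:

- **(O1)** For all large $n$, $\mathbb E[\mathbb E[b\mid Y]^2]\le\varepsilon$ and $\mathbb E[b\varphi(Y)]=1$.
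- **(O2)** For every polynomial $s$, every inverse polynomial $\eta$, and all large $n$, there is $\tilde\varphi:\{\pm1\}^L\to[-\Lambda,\Lambda]$ such that
$$
\mathbb E\tilde\varphi(X)^2\le1+\varepsilon,\qquad \big|\mathbb E[h(X)(\varphi(Y)-\tilde\varphi(X))]\big|\le\eta
$$
for every $\{0,1\}$-valued circuit $h$ of size at most $s$.

By Cauchy–Schwarz, (O1) forces $\mathbb E\varphi^2\ge1/\varepsilon$. Condition (O2) says that an efficient observer holding all the coins can detect only about one unit of this second moment.

**Proposition 2 (Opaque sources from any one-way function).** *If one-way functions exist, then for every inverse polynomial $\varepsilon\le1/2$ there is an $\varepsilon$-opaque source with $\Lambda=\varepsilon^{-O(1)}$.*

*Proof sketch.* A prefix of a pseudorandom generator gives a channel whose posterior mean has an inverse-polynomial share hidden from the sender. Parity nearly doubles this share but weakens the channel. Repetition restores the channel's strength and loses at most a sixteenth of the share. After $O(\log n)$ rounds the share is at least one half, and a final parity and repetition give (O1) and (O2). Appendices B.2–B.4 contain the proof. □

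### 4.4 A WORKFLOW WITH IRREMOVABLE ORDER NOISE

**Theorem 2 (The plain estimator is nearly optimal).** *Suppose one-way functions exist, and let $\varepsilon\le1/2$ be an inverse polynomial. There are an efficient workflow with one scalar parameter and a threshold $N_0=\varepsilon^{-O(1)}$ such that, for all large $n$:*

1. *Every adjacent swap is certified and changes the transcript probability by a factor of at most $1+\varepsilon$. Such swaps connect any two transcripts with the same outcome.*
2. *$V=1$ and $\bar V\le\varepsilon$.*

*Moreover, for every polynomial $N\ge N_0$, every efficient estimator $A$, and all large $n$,*
$$
\mathrm{Risk}_N(A)\ge\frac{1-\varepsilon}{N}. \tag{3}
$$

*Proof sketch.* Each coin is the relative order of two read-only calls. The submission depends on the coins only when the paired calls are separated, which keeps adjacent swaps balanced. Draw a random reward with mean $a\varphi(Y)$, so that the gradient is close to $a$. By (O2), an efficient estimator performs as if the mean were $a\tilde\varphi(X)$. That experiment carries Fisher information at most $1+O(\varepsilon)$ per rollout. Appendices B.5–B.6 contain the proof. □

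The bound allows bias and arbitrary sharing of information across rollouts. It covers leave-one-out baselines, critics fitted to the observed rewards, and any polynomial amount of replay or rescoring.

## 5 CONSEQUENCES

### 5.1 CAN THE WORST-CASE GAP BE MODERATE?

**Corollary 1 (Dichotomy).** *The following are equivalent:*

1. *One-way functions exist.*
2. *For some efficient workflow, polynomial $N$, and inverse polynomial $\gamma$, every efficient estimator has risk at least $(\bar V+\gamma)/N$ for all large $n$.*
3. *For every inverse polynomial $\varepsilon\le1/2$, there are an efficient workflow and a polynomial $N$ such that $V=1$, $\bar V\le\varepsilon$, and every efficient estimator has risk at least $(1-\varepsilon)/N$, for all large $n$.*

*Proof.* Theorem 2 gives $1\Rightarrow3$, and taking $\varepsilon=1/4$ gives $3\Rightarrow2$. If 1 fails, Theorem 1 with $K\ge4\Gamma^2/\gamma$ and $\varepsilon=\gamma/4$ contradicts 2. □

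**Takeaway 1.** If a fixed positive fraction of order noise can be efficiently removed from every workflow, then nearly all of it can.

### 5.2 DO COVERAGE AND BALANCE GUARANTEE A RETURN ON COST?

**Corollary 2 (Unbiased estimators at every batch size).** *On the workflow of Theorem 2, let an efficient estimator be unbiased for every reward and use any polynomial number $N\ge1$ of rollouts. For all large $n$, some reward makes its variance at least $1-\varepsilon$ times that of the plain estimator.*

*Proof.* Averaging $B=\lceil N_0/N\rceil$ independent copies divides the risk by $B$. Thus (3) gives $\mathrm{Risk}_N\ge(1-\varepsilon)/N$. The plain estimator has variance at most $1/N$ for every reward. □

PWPO's break-even criterion requires a relative variance reduction above $\kappa/(1+\kappa)$ to repay a relative overhead $\kappa$. For the reward in Corollary 2, no overhead $\kappa\ge\varepsilon/(1-\varepsilon)$ over the plain estimator is repaid.

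**Takeaway 2.** Full coverage, balanced pairs, and abundant order noise together do not guarantee that any efficient extension saves computation.

### 5.3 MUST THE REWARD BE INTRACTABLE?

The rewards used to prove Theorem 2 need not be efficient. A stronger assumption removes this restriction.

**Theorem 3 (Efficient rewards).** *Suppose trapdoor permutations on $\{0,1\}^n$ exist. For every inverse polynomial $\varepsilon\le1/2$, there are efficient workflows indexed by the public key $f$ that satisfy properties 1 and 2 of Theorem 2. There are also reward families $\mathcal R_f$, computed by circuits of one fixed polynomial size, and a threshold $N_0=\varepsilon^{-O(1)}$, such that*
$$
\mathbb E_f\max_{R\in\mathcal R_f}\mathbb E(A-g_R)^2\ge(1-\varepsilon)/N
$$
*for every polynomial $N\ge N_0$, every efficient $A$ that also receives $f$, and all large $n$.*

Appendix B.7 proves this using the source of Section 3.

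**Takeaway 3.** The gap persists when a fast verifier computes the reward from a secret key.

## 6 CONCLUSION

Whether execution-order noise can always be removed efficiently is determined by the existence of one-way functions. Without them, exactly unbiased cells approach full averaging. With them, no efficient estimator can guarantee a fixed relative improvement over REINFORCE, even when almost all of its variance is order noise.

These results concern one checkpoint and worst-case rewards. The hard policies are constructed, their polynomial exponents are large, and the results are compatible with PWPO's measured gains on trained models. We also assume that rewards are observed only for on-policy outcomes. Characterizing estimators that choose other outcomes to evaluate remains open.

## REFERENCES

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

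Anonymous. Pairwise workflow policy optimization for tool-using language agents. Under review at ICLR, 2027.

E. Arıkan. Channel polarization. *IEEE Transactions on Information Theory*, 2009.

D. J. Bernstein and A. Hülsing. Decisional second-preimage resistance: When does SPR imply PRE? *ASIACRYPT*, 2019.

I. Damgård, J. Kilian, and L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. *EUROCRYPT*, 1999.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

C. Eisenach, H. Yang, J. Liu, and H. Liu. Marginal policy gradients. *ICLR*, 2019.

Y. Fujita and S. Maeda. Clipped action policy gradient. *ICML*, 2018.

R. Gill and B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 1986.

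O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

I. Haitner, T. Holenstein, O. Reingold, S. Vadhan, and H. Wee. Universal one-way hash functions via inaccessible entropy. *EUROCRYPT*, 2010.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

T. Holenstein and R. Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. *CRYPTO*, 2005.

L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.

R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. *FOCS*, 1990.

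R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 2015.

R. O'Donnell. Hardness amplification within NP. *JCSS*, 2004.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.

S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

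R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A TECHNICAL DETAILS

**Conventions.** Circuits are nonuniform and may use fair coins. "Polynomial" means positive-integer-valued and polynomially bounded, including constants. An inverse polynomial is the reciprocal of a polynomial.

Transcripts are padded to binary strings of a common length, a power of two. Token probabilities and scores are computed exactly as rationals. Thus $p$ can be evaluated exactly and sampled within total variation $2^{-n}$. An efficient proposal can be both evaluated and sampled exactly.

A one-way function is an efficient family that every efficient adversary inverts with negligible probability on a uniform input. Security for all large $n$ accounts for the complementary phrase "infinitely many $n$" in Theorem 1.

**Results used.** The cryptographic results below have black-box proofs and apply to circuits.

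- **(F1)** One-way functions yield an efficient $G:\{0,1\}^n\to\{0,1\}^{n+1}$ whose output is computationally indistinguishable from uniform (Håstad et al., 1999). They also yield pseudorandom functions (Goldreich et al., 1986).
- **(F2)** Suppose one-way functions do not exist. For every efficient $F$ and inverse polynomial $\eta$, some efficient randomized $\mathcal I$ makes $(X,F(X))$ and $(\mathcal I(F(X)),F(X))$ $\eta$-close in total variation for infinitely many $n$, where $X$ is uniform (Impagliazzo & Luby, 1989).
- **(F3)** A trapdoor permutation may be assumed to have an efficient predicate $\mathrm{hc}$ such that, given $(f,f(x))$ for random $f$ and $x$, the value $\mathrm{hc}(x)$ is indistinguishable from a uniform sign (Goldreich & Levin, 1989).
- **(F4)** Let $a$ have density $a_0^{-1}\cos^2(\pi a/(2a_0))$ on $[-a_0,a_0]$. If a finite experiment has smooth positive likelihoods and Fisher information at most $I$, then $\mathbb E(A-ca)^2\ge c^2/(I+\pi^2/a_0^2)$ for every estimator $A$ and constant $c$. This is the van Trees inequality (Gill & Levit, 1995).

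## B PROOFS

### B.1 THE UPPER BOUND

*Proof of Proposition 1.* Let $J$ be the position of the rollout. The joint law $P$ of $(J,c)$ is
$$
\frac1K\,p(u_J)\mathbf 1\{o(u_J)=o\}\prod_{j\ne J}q(u_j\mid o).
$$
Hence $w_j=\Pr(J=j\mid c)$ and $\psi_c=\mathbb E[\psi(\tau)\mid c]$. The reward is determined by $c$, so $R\psi_c=\mathbb E[R\psi\mid c]$. This proves the mean and covariance claims.

Let $P^*$ be the law obtained from the ideal proposal $p(\cdot\mid o)$. Then $\mathrm{TV}(P,P^*)\le K\gamma$. Under $P^*$, the members are i.i.d. given $o$, and $J$ is independent of $c$. The triangle inequality gives
$$
\mathbb E_P\sum_j|w_j-1/K|=2\,\mathrm{TV}(P,\mathrm{Unif}[K]\otimes P_c)\le4K\gamma.
$$
Write $\hat\psi=K^{-1}\sum_j\psi(u_j)$. Since all scores have norm at most $\Gamma$,
$$
\mathbb E_P\|\psi_c\|^2\le\mathbb E_P\|\hat\psi\|^2+8\Gamma^2K\gamma
\le\mathbb E_{P^*}\|\hat\psi\|^2+9\Gamma^2K\gamma
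=\bar V+\frac\Omega K+9\Gamma^2K\gamma.
$$
Finally, $\mathbb E[\psi_c\mid o]=\bar\psi$, so $\mathbb E\|\psi_c-\bar\psi\|^2=\mathbb E\|\psi_c\|^2-\bar V$. □

*Complete proof of Theorem 1.* Let transcripts have $L'$ bits, and let $\eta$ be an inverse polynomial that is a power of two. Apply (F2) to the map sending sampling coins and a uniform index $i$ to $(i,o(\tau),\tau_{<i})$. Regenerating a transcript from the inverter's answer gives a sampler for bit $i$. For infinitely many $n$, its probability of returning 1 differs from
$$
p_i=\Pr(\tau_i=1\mid o,\tau_{<i})
$$
by at most $\eta+2^{1-n}$, on average over $i$ and $\tau\sim p$.

Let $q_i$ be the empirical frequency in $\eta^{-2}$ runs, clipped to $[\eta,1-\eta]$. Sampling and clipping add expected error at most $3\eta/2$. For large such $n$, some fixed choice of coins therefore gives $\mathbb E|q_i-p_i|\le3\eta$. Hardwire these coins, and choose them arbitrarily at other $n$.

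The dyadic numbers $q_i$ define an efficient positive autoregressive proposal. Coupling it to $p(\cdot\mid o)$ bit by bit gives $\gamma\le3L'\eta$. Choose $\eta\le\varepsilon/(27\Gamma^2KL')$ and apply Proposition 1. The risk is at most $\mathbb E\|\psi_c\|^2/N$ by unbiasedness. □

### B.2 A SLIGHTLY UNPREDICTABLE POSTERIOR

A *channel* maps an input sign $b$ and independent uniform coins $C$ to an output. For uniform $b$, let $t$ be the posterior mean of $b$ given the output. Call the channel *symmetric* if its *alignment* $\xi=bt$ depends only on $C$ and satisfies $|\xi|<1$. Its *strength* is
$$
\lambda=\mathbb Et^2=\mathbb E\xi^2=\mathbb E\xi.
$$
The last equality holds because $\mathbb E[bt]=\mathbb Et^2$. Fix $\beta=2^{-8}$ and $\delta=\beta^2/(2304(n+1))$.

**Lemma 1 (Base channel).** *If one-way functions exist, there is an efficient symmetric channel with $|\xi|\le\beta$ such that every efficient predictor $Q$ satisfies $\mathbb E(\xi-Q(C))^2\ge2\delta$ for all large $n$.*

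*Proof.* Take $G$ from (F1). Let $\rho_\ell$ be the density of its $\ell$-bit prefix relative to the uniform law $U$. Along every output of $G$, this density starts at 1, at most doubles at each step, and ends at 2 or more. It therefore lies in $[2,4)$ at some step. Thus, for some fixed $\ell$, the set $E=\{2\le\rho_\ell<4\}$ has generator probability at least $1/(n+1)$. Consequently
$$
U(E)\ge\frac1{4(n+1)}.
$$
Write $\rho=\rho_\ell$ and $t_0=(\rho-1)/(\rho+1)$.

The coins specify a uniform sign $e$, a sign $v$ of mean $\beta$, a seed, and a uniform $y\in\{0,1\}^\ell$, all independent. Let $z$ be the generator's prefix if $e=1$, and let $z=y$ otherwise. Output $(z,bev)$. Since $\mathbb E[e\mid z]=t_0(z)$ and $bev$ is independent of $(e,v,z)$,
$$
t=bev\,\beta t_0(z),\qquad \xi=ev\,\beta t_0(z).
$$
The channel is therefore symmetric.

Suppose $Q$ has error below $2\delta$. Restrict to $e=-1$ and $v=1$, an event of probability at least $1/4$, and fix the best remaining coins other than $y$. Then $h=-Q/\beta$ is a circuit on $y$ with
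$$
\mathbb E_U(h-t_0)^2\le\frac{8\delta}{\beta^2}=\frac1{288(n+1)}.
$$
Let $B=\{h>1/6\}$. On the disjoint sets $E\setminus B$ and $B\cap\{\rho<1\}$, we have $|h-t_0|\ge1/6$. By Markov's inequality,
$$
\mathbb E_U[(\rho-1)\mathbf 1_B]\ge U(E)-U(E\setminus B)-U(B\cap\{\rho<1\})\ge\frac1{4(n+1)}-\frac{36}{288(n+1)}.
$$
Thus $B$ distinguishes the generator from uniform with advantage at least $1/(8(n+1))$. This can happen for only finitely many $n$. □

### B.3 REPLACING HARDNESS BY RANDOMNESS

The next proof adapts the minimax method of Vadhan & Zheng (2012).

**Lemma 2 (Surrogate alignment).** *For the base channel, every polynomial $s$, every inverse polynomial $\eta$, and all large $n$, there is a variable $\xi^\circ$, jointly distributed with $C$, such that:*

1. *$\xi^\circ$ has the same law as $\xi$.*
2. *$\mathbb E\,\mathrm{Var}(\xi^\circ\mid C)\ge\delta$.*
3. *$|\mathbb E[h(C)(F(\xi)-F(\xi^\circ))]|\le\eta$ for every $\{0,1\}$-valued circuit $h$ of size at most $s$ and every 1-Lipschitz $F:[-1,1]\to[-1,1]$.*

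*Proof.* Let $\zeta$ be a sufficiently small constant multiple of $\min(\eta,\delta)$. Let $\mathcal Z$ be a grid of mesh $\zeta^2$ in $[-1,1]$, and let $\mathcal T$ be the convex hull of the tests $h(x)F(z)$. For a kernel $\mathsf K$ producing $Z\in\mathcal Z$ from $C$, and for $\Theta\in\mathcal T$, define
$$
\mathcal L(\mathsf K,\Theta)=\mathbb E\,\mathrm{Var}(Z\mid C)+\zeta^{-1}\mathbb E[\Theta(C,\xi)-\Theta(C,Z)].
$$
This is continuous and concave in $\mathsf K$, and affine in $\Theta$.

Fix $\Theta$ and a value $x$ of the coins. Since $\mathrm{Var}\,Z=\min_r\mathbb E(Z-r)^2$, the minimax theorem gives
$$
v(x):=\max_{\mathsf K(x)}\{\mathrm{Var}\,Z-\zeta^{-1}\mathbb E\Theta(x,Z)\}
=\min_{r\in[-1,1]}\max_{z\in\mathcal Z}\{(z-r)^2-\zeta^{-1}\Theta(x,z)\}.
$$
By Hoeffding's inequality and a union bound, an average of polynomially many tests approximates $\Theta$ within $\zeta^2$ at every $x$ and every $z\in\mathcal Z$. Each $F$ can be tabulated on $\mathcal Z$ to the same precision. Grid search therefore gives a circuit $Q(x)$ attaining the minimum within $O(\zeta)$. Its polynomial size bound is independent of $\Theta$.

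Choosing $z$ nearest to $\xi(x)$ yields
$$
(\xi(x)-Q(x))^2-\zeta^{-1}\Theta(x,\xi(x))\le v(x)+O(\zeta).
$$
Average over $x$ and apply Lemma 1 to the best circuit of this size. We obtain $\max_{\mathsf K}\mathcal L(\mathsf K,\Theta)\ge2\delta-O(\zeta)$ for every $\Theta$. The kernels form a compact convex set, so a second use of minimax gives one kernel with
$$
\mathcal L(\mathsf K,\Theta)\ge2\delta-O(\zeta)\ge0\quad\text{for all }\Theta\in\mathcal T.
$$
Taking $\Theta=0$ bounds its expected conditional variance below by $2\delta-O(\zeta)$. That variance is at most 1 and $\mathcal T=-\mathcal T$, so every test has discrepancy at most $\zeta$.

Taking $h=1$ and using Kantorovich–Rubinstein duality, we can couple $Z$ to a variable $\xi^\circ$ with the law of $\xi$ so that $\mathbb E|Z-\xi^\circ|\le\zeta$. Draw $\xi^\circ$ from this coupling given $Z$. Replacing $Z$ by $\xi^\circ$ changes each test by at most $\zeta$ and the expected conditional variance by at most $4\zeta$. □

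### B.4 AMPLIFYING THE HIDDEN SHARE

We combine independent symmetric channels in two ways.

- *Parity* draws a fresh sign $e$ and sends $e$ and $be$ through the two channels. Its alignment is $\xi_1\xi_2$.
- *Repetition* sends $b$ through both. By Bayes' rule, its alignment is $(\xi_1+\xi_2)/(1+\xi_1\xi_2)$.

Both results are symmetric. In a tree of these operations, attach independent surrogates to the base channels at the leaves and propagate them by the same formulas. Each node's surrogate has the same law as its true alignment. Define the node's *hidden share* by
$$
\alpha=\mathbb E\,\mathrm{Var}(\xi^\circ\mid C)/\lambda\in[0,1],
$$
where $C$ denotes all coins of that node.

**Lemma 3 (One operation).** *Repetition of channels of strengths $\lambda_1,\lambda_2$ has strength between $\lambda_1+\lambda_2-2\lambda_1\lambda_2$ and $\lambda_1+\lambda_2$. For two copies of a node with parameters $(\lambda,\alpha)$ and $\lambda\le1/16$,*
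$$
\begin{aligned}
\text{parity:}&\quad \lambda'=\lambda^2, &\quad 1-\alpha'&=(1-\alpha)^2,\\
\text{repetition:}&\quad \tfrac{16}9\lambda\le\lambda'\le2\lambda, &\quad \alpha'&\ge(1-4\sqrt\lambda)\,\alpha.
\end{aligned}
$$

*Proof.* Under parity, both $\mathbb E(\xi^\circ)^2=\lambda$ and $\mathbb E[\mathbb E[\xi^\circ\mid C]^2]=(1-\alpha)\lambda$ multiply, by independence.

Under repetition, the outputs have density $1+t_1t_2$ relative to the product of their marginals. Each $t_i$ has a symmetric law. Averaging over their signs under the product law gives
$$
\lambda'=\mathbb E_\otimes\frac{(t_1+t_2)^2}{1+t_1t_2}
=\mathbb E_\otimes\frac{t_1^2+t_2^2-2t_1^2t_2^2}{1-t_1^2t_2^2}.
$$
The last fraction lies between its numerator and $t_1^2+t_2^2$. This proves the strength bounds.

For the hidden share, let $\xi^\circ$ be the combined surrogate and put $g(z)=\mathbb E[(z+\xi_2^\circ)/(1+z\xi_2^\circ)]$. For $|z|\le1$,
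$$
g'(z)=\mathbb E\frac{1-(\xi_2^\circ)^2}{(1+z\xi_2^\circ)^2}\ge\mathbb E\frac{1-|\xi_2^\circ|}{1+|\xi_2^\circ|}\ge1-2\sqrt\lambda.
$$
Let $D_i=g(\xi_i^\circ)-\mathbb E[g(\xi_i^\circ)\mid C_i]$. A variance is half the expected squared difference of two independent copies, so
$$
\mathbb ED_i^2\ge(1-2\sqrt\lambda)^2\alpha\lambda.
$$
The variables $D_1,D_2$ are orthogonal to each other and to every function of $(C_1,C_2)$. Integrating out the other child gives $\mathbb E[\xi^\circ D_i]=\mathbb ED_i^2$. Bessel's inequality now yields
$$
\alpha'\lambda'=\mathbb E\big(\xi^\circ-\mathbb E[\xi^\circ\mid C_1,C_2]\big)^2\ge\mathbb ED_1^2+\mathbb ED_2^2\ge2(1-4\sqrt\lambda)\alpha\lambda.
$$
Divide by $\lambda'\le2\lambda$. □

*Complete proof of Proposition 2.*

**Restoring strength.** Put $\lambda_*=2^{-16}$. To *restore* a channel of strength at most $\lambda_*$, apply repetition while its strength is below $\lambda_*$. The final strength lies in $[\lambda_*,2\lambda_*)$.

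Each step multiplies $\sqrt\lambda$ by at least $4/3$. The values of $\sqrt\lambda$ entering these steps therefore sum to at most $4\sqrt{\lambda_*}$. By Lemma 3, restoration retains at least a fraction $1-16\sqrt{\lambda_*}=15/16$ of the hidden share.

**Reaching one half.** The base channel has $2\delta\le\lambda\le\lambda_*$ and $\alpha\ge\delta$. Restore it, using $O(\log(1/\delta))$ operations, so that $\alpha\ge\delta/2$.

Next perform $\lceil\log_{4/3}(1/\delta)\rceil$ rounds, each consisting of parity followed by restoration. A round uses at most 21 operations, since $(16/9)^{20}>2^{16}$. It gives
$$
\alpha'\ge\tfrac{15}{16}\alpha(2-\alpha)\ge\min\{\tfrac43\alpha,\tfrac12\}.
$$
The resulting channel has $\alpha\ge1/2$ and strength in $[\lambda_*,2\lambda_*)$. Its tree has depth $O(\log n)$, so it is efficient. The tree depends only on the true strengths and is independent of $s$ and $\eta$.

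**The source.** Choose a power of two $\nu$ with $\log_2(2/\varepsilon^2)\le\nu<2\log_2(2/\varepsilon^2)$, and apply parity $\log_2\nu$ times. The new parameters satisfy
$$
2^{-16\nu}\le\lambda\le\varepsilon,\qquad 1-\alpha\le\varepsilon^2/2.
$$
Send $b$ through $T=\lfloor\varepsilon/\lambda\rfloor$ independent copies of this channel, so that $\varepsilon/2\le T\lambda\le\varepsilon$. Let $X$ consist of $b$ and all coins, and let $Y$ consist of all outputs. Define
$$
\varphi(Y)=\frac1{T\lambda}\sum_{i=1}^Tt_i,\qquad
\tilde\varphi(X)=\frac b{T\lambda}\sum_{i=1}^T\mathbb E[\xi_i^\circ\mid C_i],
$$
with $\varphi=0$ off the range of $Y$. Both are bounded by $\Lambda=1/\lambda=\varepsilon^{-O(1)}$.

Subadditivity of strength gives $\mathbb E[\mathbb E[b\mid Y]^2]\le T\lambda\le\varepsilon$. Also $\mathbb E[bt_i]=\lambda$, so (O1) holds. The summands of $\tilde\varphi$ are independent, with mean $\lambda$ and second moment $(1-\alpha)\lambda$. Hence
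$$
\mathbb E\tilde\varphi^2\le1+\frac{1-\alpha}{T\lambda}\le1+\varepsilon.
$$

**Indistinguishability.** Write $\varphi(Y)=b\,\Xi$, where $\Xi$ is a function of the alignments at the $M=\mathrm{poly}(n)$ leaves. In the coordinate $\operatorname{artanh}\xi$, repetition is addition. Parity has partial derivative $\xi_2(1-\xi_1^2)/(1-\xi_1^2\xi_2^2)$, of magnitude at most 1. Since $\operatorname{artanh}$ is 2-Lipschitz on $[-\beta,\beta]$ and $\tanh$ is 1-Lipschitz, $\Xi$ is $2\Lambda$-Lipschitz in each leaf. Extend it to arguments in $[-1,1]$ by clipping.

Replace leaf alignments by surrogates one at a time in $\mathbb E[h(X)b\,\Xi]$. Fixing everything outside one leaf leaves a circuit of size at most $s$ times a Lipschitz function of that leaf's alignment. Lemma 2, applied with accuracy $\eta/(2\Lambda M)$, bounds each change by $\eta/M$. After all replacements the expectation is $\mathbb E[h(X)\tilde\varphi(X)]$. This proves (O2). □

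### B.5 ENCODING THE SOURCE IN EXECUTION ORDER

Fix an $\varepsilon$-opaque source. The environment has $m\ge2L$ read-only tools with constant outputs. The grammar requires each tool once, in any order, followed by a submission of $k+n$ bits. Every adjacent swap is certified, and each outcome class consists of all $m!$ orders with a given submission.

For an order $\sigma$ and $i\le L$, set $X_i=1$ if tool $2i-1$ precedes tool $2i$, and $X_i=-1$ otherwise. Let $d(\sigma)$ be the smallest number of calls strictly between the members of any of these $L$ pairs.

The policy chooses among unused tools with equal weights. The one exception is that tools 1 and 2 have weights $1+\theta$ and $1-\theta$ while both remain unused. Thus $p_\theta(\sigma)=(1+\theta b)/m!$. The policy then submits $y\in\{0,1\}^k$ with probability
$$
p(y\mid\sigma)=\frac{(1+\varepsilon)^{d\,\mathbf 1\{y=Y(X)\}}}{2^k-1+(1+\varepsilon)^d}, \tag{4}
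$$
followed by a uniform $n$-bit nonce. The checkpoint is $\theta=0$, where $\psi=b$.

Equivalently, the rollout is *faithful* with probability $\mu(d)=1-2^k/(2^k-1+(1+\varepsilon)^d)$. A faithful rollout has $y=Y(X)$, and any other rollout has uniform $y$. This form gives efficient next-bit probabilities. Write $\bar\mu=\mathbb E\mu(d)$.

**Lemma 4 (Balanced encoding).** *For a suitable polynomial $m$, properties 1 and 2 of Theorem 2 hold, faithfulness is independent of $X$, and $1-\bar\mu\le\varepsilon/\Lambda^2$.*

*Proof.* If an adjacent swap changes $X$, it exchanges a designated pair. Then $d=0$ before and after the swap, and (4) is uniform in both cases. Every other adjacent swap preserves $X$ and changes $d$ by at most one. Increasing $d$ by one multiplies the numerator and the denominator of (4) each by a factor in $[1,1+\varepsilon]$. This proves property 1.

Describe $\sigma$ by $X$ and a *pattern*, which records the unordered positions of each pair and the positions of all other tools. The pattern determines $d$ and is independent of the uniform vector $X$. Faithfulness is therefore independent of $X$. The submission is obtained from $Y$ using independent randomness, so Jensen's inequality and (O1) give $\bar V\le\varepsilon$. Clearly $V=1$.

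Choose a polynomial $d_0$ with $2^k(1+\varepsilon)^{-d_0}\le\varepsilon/(2\Lambda^2)$. A union bound gives $\Pr(d<d_0)\le2Ld_0/(m-1)$. Taking $m\ge1+4Ld_0\Lambda^2/\varepsilon$ proves the last claim. □

### B.6 THE RISK LOWER BOUND

*Complete proof of Theorem 2.* We prove the bound $(1-O(\varepsilon))/N$ with an absolute implied constant. Running the construction with a small constant multiple of $\varepsilon$ then gives (3). Clip $A$ to $[-1,1]$ and round it to $n$ bits, which increases its risk by at most $O(2^{-n})$.

**Step 1: A random reward.** Put $a_0=\sqrt\varepsilon/\Lambda$ and draw $a$ from the prior in (F4). Independently for every submission, draw a reward in $\{\pm1\}$ with mean $a\varphi(y)$. Each realization is a fixed deterministic reward function.

By (O1) and Lemma 4, $\mathbb E[g_R\mid a]=\bar\mu a$. The nonce gives every outcome probability at most $2^{-n}$, so
$$
\mathrm{Var}(g_R\mid a)\le\sum_o\Pr(o)^2\le2^{-n}.
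$$
Consequently,
$$
\mathrm{Risk}_N(A)\ge\mathbb E(A-\bar\mu a)^2-4\cdot2^{-n/2}.
$$
The $N$ nonces are distinct except with probability at most $N^22^{-n}$. Up to a negligible change in expected loss, we may therefore draw each observed reward independently with mean $a\varphi(y)$.

**Step 2: The surrogate experiment.** On faithful rollouts, replace the reward mean $a\varphi(Y)$ by $a\tilde\varphi(X)$, one rollout at a time. For one replacement, fix $a$, the coins of $A$, all other observations, and this rollout's pattern, faithfulness, and nonce. Its coins $X$ remain uniform.

Let $H_\pm(X)\in[0,4]$ be the loss $(A-\bar\mu a)^2$ when this rollout's reward is $\pm1$. The expected loss changes by
$$
\tfrac a2\,\mathbb E[(H_+(X)-H_-(X))(\varphi(Y)-\tilde\varphi(X))].
$$
Write $H_\pm=\int_0^4\mathbf 1\{H_\pm>z\}\,dz$. Each indicator builds a transcript, runs $A$, and compares its output with two fixed thresholds. All these indicators have circuits of one polynomial size $s$.

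Choose $\tilde\varphi$ from (O2) for this $s$ and $\eta=\varepsilon/N^2$. Each replacement changes the expected loss by at most $4\eta$, for a total of at most $4\varepsilon/N$.

**Step 3: Fisher information.** Reveal which rollouts are faithful, which can only lower the optimal error. The transcripts and these flags have a law independent of $a$. Given them, each reward has mean $aW$, where $W=\tilde\varphi(X)$ on faithful rollouts and $W=\varphi(y)$ otherwise. Since $a^2W^2\le\varepsilon$, the information per rollout is
$$
\mathbb E\frac{W^2}{1-a^2W^2}\le\frac{\mathbb E\tilde\varphi^2+(1-\bar\mu)\Lambda^2}{1-\varepsilon}\le\frac{1+2\varepsilon}{1-\varepsilon}.
$$
For $N\ge N_0:=\lceil\Lambda^2/\varepsilon^2\rceil$, (F4) bounds the expected loss in the surrogate experiment below by
$$
\frac{(1-\varepsilon)^2}{N\frac{1+2\varepsilon}{1-\varepsilon}+\pi^2\Lambda^2/\varepsilon}\ge\frac{1-O(\varepsilon)}N.
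$$
The errors from Steps 1 and 2 total at most $5\varepsilon/N$ for all large $n$. □

### B.7 EFFICIENT REWARDS

*Proof of Theorem 3.* Use the source of Section 3 with a trapdoor permutation, $1/\varepsilon\le S<2/\varepsilon$, and $\Lambda=S$. Equation (1) gives (O1). Lemma 4 uses only (O1), so it applies for every key. We adapt the three steps above.

For Step 1, evaluate a pseudorandom function on the submission and read its output as an $n$-bit fraction. Set $R=1$ exactly when that fraction is below $(1+a\varphi(y))/2$. The trapdoor computes $\varphi$, and its $S+1$ possible thresholds can be hardwired. These rewards have one fixed polynomial circuit size and form $\mathcal R_f$.

With a truly random function, this is the earlier prior up to an error $O(2^{-n})$ in each mean. For two independent rollouts,
$$
\mathbb E(g_R-\bar\mu a)^2=\mathbb E[(b_1R_1-\bar\mu a)(b_2R_2-\bar\mu a)].
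$$
Up to negligible rounding, this quantity and $\mathbb E(A-\bar\mu a)^2$ are both expectations of bounded efficient tests with oracle access to the function. Pseudorandomness changes each only negligibly. Thus the conclusion of Step 1 holds, averaged over $f$.

For Step 2, consider the reward means on faithful rollouts. Replace each value $\mathrm{hc}(f^{-1}(x_i))$ with $i\ne I$ by a fresh sign, one at a time. A reduction holding a challenge from (F3) places the challenge string and sign in the chosen slot. It generates every other string, including those in unfaithful submissions, as $f$ of a known uniform string. It can therefore compute all reward means without the trapdoor.

There are at most $NS$ replacements, so the expected loss changes negligibly. Averaging over the fresh signs leaves reward mean $ab$ on faithful rollouts. This is the surrogate experiment with $\tilde\varphi=b$. Step 3 applies to each fixed key, and rescaling $\varepsilon$ completes the proof. □
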